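\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{claim}[lemma]{Claim}

\newcommand{\PoA}{\textsc{PoA}}
\newcommand{\PoS}{\textsc{PoS}}
\newcommand{\kPoA}{k\textsc{-logit PoA}}
\newcommand{\kPoS}{k\textsc{-logit PoS}}

\title{The price of anarchy and stability in noisy best-response dynamics with few simultaneous revisions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In load balancing games on $m$ identical machines, logit-response dynamics have price of anarchy $m$ and price of stability $2(1-\frac1{m+1})$ when \emph{every} set of players may revise simultaneously \cite{Pen15}. We study how much concurrency these bounds need. For $m\ge 82$, the price of stability has this value as soon as all single players and all \emph{pairs} may revise. For smaller $m$, sets of up to $3m$ players suffice. When the revising sets are those of at most $k$ players, the price of anarchy is exactly $k+\frac{m-k}{m-\lfloor k/2\rfloor}$ for $2\le k\le m-5$, and it equals $m$ if and only if $k\ge 2m-2$.
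\end{abstract}

\section{Introduction}

A system run by selfish agents can settle in a state much worse than the one a designer would choose. The \textsc{price of anarchy (PoA)} \cite{KP09} measures this loss at the worst equilibrium, and the \textsc{price of stability (PoS)} \cite{ADK08} at the best one. Neither says which states the agents will actually visit. One way to answer that question is to let them play a \emph{noisy} best response \cite{Blu93,AN10} and keep the states that retain positive long-run probability as the noise vanishes. These are the \emph{stochastically stable} states.

The answer depends on which players may revise at the same time. Penna \cite{Pen15} studied the most permissive choice:
\begin{quote}
\emph{Independent learning \cite{AN10}.} In each step, every set of players has a positive probability of being the one that revises.
\end{quote}
For load balancing on $m$ identical machines, he proved that both prices, restricted to stochastically stable states, are as large as they can be. The worst stable state can cost $m$ times the optimum. The best one can cost $2(1-\frac{1}{m+1})$ times the optimum, which is the ratio of the worst Nash equilibrium.

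Both of his lower bounds use steps in which a constant fraction of the players move together, and the number of these players grows without bound as the ratio approaches its limit. This leaves open whether the loss disappears when only a few revisions can overlap. We therefore consider the following family:
\begin{quote}
\emph{$k$-limited revisions.} In each step, every nonempty set of at most $k$ players has a positive probability of being the one that revises, and no larger set revises.
\end{quote}

\subsection{Our Contribution}

We prove the two bounds of \cite{Pen15} under much weaker assumptions on the revision process, and we determine how the price of anarchy grows with $k$ (see Table~\ref{tbl}).
\begin{enumerate}
\item \emph{Pairs suffice for the price of stability.} If $m\ge82$, it equals $2(1-\frac1{m+1})$ for every revision process in which all single players and all pairs may revise. For every $m\ge2$, the same holds if all sets of at most $3m$ players may revise (Corollary~\ref{cor:pos}).
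\item \emph{The price of anarchy grows linearly in $k$.} With $k$-limited revisions and $2\le k\le m-5$, it is exactly $k+\frac{m-k}{m-\lfloor k/2\rfloor}$ (Theorem~\ref{th:poa}). For pairs and $m\ge 7$ this is $3-\frac1{m-1}$, already worse than every Nash equilibrium.
\item \emph{The value $m$ has an exact threshold.} With $k$-limited revisions, the price of anarchy equals $m$ if and only if $k\ge2m-2$ (Theorem~\ref{th:threshold}).
\end{enumerate}
Our lower bounds remain valid when larger sets may also revise, so they contain those of \cite{Pen15} as a special case. For $m-4\le k\le2m-3$ and $k\ge2$, we determine the price of anarchy only up to a small additive constant.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|l|c|c|}\hline
Revising sets & Worst stable state & Best stable state\\ \hline\hline
all sets \cite{Pen15} & $m$ & $\frac{2m}{m+1}$\\ \hline\hline
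$2\le k\le m-5$ & $k+\frac{m-k}{m-\lfloor k/2\rfloor}$ & $\frac{2m}{m+1}$ if $m\ge82$\\ \hline
$m-4\le k\le 2m-3$ & in $\big[\min\{k,m\}-\frac23,\ \min\{k+1,m\}\big)$ & $\frac{2m}{m+1}$ if $m\ge82$\\ \hline
$k\ge 2m-2$ & $m$ & $\frac{2m}{m+1}$ if $m\ge82$ or $k\ge3m$\\ \hline
\end{tabular}
\caption{Load balancing on $m\ge2$ identical machines. The last three rows are new and concern $k$-limited revisions with $k\ge2$.}
\label{tbl}
\end{table}

The lower bounds come from one effect. Two jobs of weight $x$ can react together to a load difference $x$ and turn it into a difference $3x$, which sets heavier jobs in motion. With geometrically increasing weights, pairs of players can amplify a tiny imbalance until a machine is empty or nearly so. Most of the work is to show that this can be done from \emph{every} relevant state, and that it does not destroy the bad equilibrium we want to be selected.

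\subsection{Further Related Work}

The closest work is \cite{Pen15}. We take from it the definition of the two prices, the use of an empty machine as a target for simultaneous moves, and the plan of making a bad equilibrium with two large jobs on one machine harder to leave than the good states.

Asadpour and Saberi \cite{AS09} introduced the price of anarchy restricted to potential minimizers. For load balancing it lies between $7/6$ and $4/3$, as shown by Mamageishvili and Penna \cite{MP15}. The dependence of stochastic stability on the revision process is studied in \cite{AN10,AN15,MS12}, and the convergence of best responses under general revision protocols in \cite{CDGT14}. Chung et al.\ \cite{CLPR08} bound the cost of stochastically stable states on unrelated machines for an imitation dynamics. It is well known that concurrent moves can overshoot, and protocols such as those of \cite{EM05,BFG07} randomize the moves to control this.

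\subsection{Preliminary Definitions}

We recall the model of \cite{AN10}. A \emph{revision process} is a probability distribution $q$ on sets of players. In each step a set $J$ is drawn from $q$. Each $i\in J$ then independently picks a strategy $s_i'$ with probability proportional to $e^{\beta u_i(s_i',s_{-i})}$, where $s$ is the current state and $u_i$ is her utility. A state is \emph{stochastically stable}, or just \emph{stable}, if its stationary probability has a positive limit as $\beta\to\infty$.

We say that $q$ \emph{allows $k$ revisions} if $q(J)>0$ whenever $1\le|J|\le k$. It is \emph{$k$-limited} if, in addition, $q(J)=0$ for $|J|>k$. All processes in this paper allow one revision.

A transition $(s,s')$ is \emph{feasible} if some $J$ with $q(J)>0$ contains all players who change strategy. Its \emph{waste} is the minimum, over these $J$, of
\[
\sum_{i\in J}\Big(\max_{s_i''}u_i(s_i'',s_{-i})-u_i(s_i',s_{-i})\Big).
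\]
The waste of a path or a tree is the sum over its transitions. Let $W(s)$ be the least waste of a spanning tree of feasible transitions directed towards $s$.

\begin{theorem}[\cite{AN10}]\label{th:AN}
The stable states are exactly the minimizers of $W$.
\end{theorem}

If $q$ allows $k$ revisions, simultaneous best responses of at most $k$ players form a transition of zero waste. We say that $s$ \emph{can reach} $t$ if there is a zero-waste path from $s$ to $t$. The next lemma is standard; its second part is a simple case of the radius--coradius argument \cite{Ell00,AN10}. A proof is in Appendix~\ref{app:basic}.

\begin{lemma}\label{le:basic}
\begin{enumerate}
\item[(a)] If $s$ is stable and can reach $t$, then $t$ is stable and can reach $s$.
\item[(b)] If there is a path of waste less than $c$ from $s$ to $t\ne s$, and every transition from $t$ to another state has waste at least $c$, then $s$ is not stable.
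\end{enumerate}
\end{lemma}

\subsubsection{Price of Anarchy and Stability with Limited Revisions}

Following \cite{Pen15}, the \PoA{} of a revision process compares the most costly stable state with the optimum, and its \PoS{} compares the least costly stable state with the optimum. In both cases we take the supremum of the ratio over all instances with $m$ machines. By Theorem~\ref{th:AN}, all $k$-limited processes have the same stable states. We write $\kPoA$ and $\kPoS$ for their two prices.

\section{Load Balancing Games}

Each player owns a job of positive weight and puts it on one of $m\ge2$ identical machines. The load $L_a$ of machine $a$ is the total weight on it. A player's utility is minus the load of her machine, and the cost of a state is the largest load, the \emph{makespan}. We write $\mu$ for the least load, and we do not distinguish between jobs of equal weight. Moving a job of weight $w$ from $a$ to another machine $b$ is a best response if and only if
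\begin{equation}\label{eq:br}
L_b=\mu\qquad\text{and}\qquad L_a-w\ge\mu .
\end{equation}
In particular, any job can move to an empty machine. Unless a waste is stated, all moves below satisfy \eqref{eq:br}.

A single move with $L_a-w>\mu$ decreases $\sum_aL_a^2$, so every state can reach a Nash equilibrium. The makespan of a Nash equilibrium is at most $\frac{2m}{m+1}$ times the optimum \cite{FH79}. By Lemma~\ref{le:basic}(a), some Nash equilibrium is stable, and so, as observed in \cite{Pen15},
\begin{equation}\label{eq:posupper}
\PoS\le 2\Big(1-\frac1{m+1}\Big).
\end{equation}
Also by Lemma~\ref{le:basic}(a), if every state can reach a state of makespan at least $M$, then some stable state has makespan at least $M$. All our lower bounds on the \PoA{} are proved in this way.

\subsection{$k$-Logit PoA}

\begin{theorem}\label{th:poa}
For load balancing games and $2\le k\le m$,
\[
\kPoA\le k+\frac{m-k}{m-\lfloor k/2\rfloor}.
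\]
Equality holds if $k\le m-5$. In that case the right-hand side is a lower bound on the \PoA{} of every process that allows $k$ revisions.
\end{theorem}

\begin{proof}[Proof of the upper bound]
Let the optimum be $1$, so that each job weighs at most $1$ and the total weight is at most $m$. Suppose that in a zero-waste transition a machine receives at most $k$ jobs, of total weight $w\le k$. At most $\lfloor k/2\rfloor$ machines send two or more of these jobs, and each such machine has load at least the weight it sends. By \eqref{eq:br}, every other machine has load at least $\mu$ plus the weight it sends. Summing gives $m\ge(m-\lfloor k/2\rfloor)\mu+w$. The new load of the receiving machine is therefore
\[
\mu+w\le w+\frac{m-w}{m-\lfloor k/2\rfloor}\le k+\frac{m-k}{m-\lfloor k/2\rfloor}.
\]
By Lemma~\ref{le:basic}(a), each stable state can be reached from a Nash equilibrium. There all loads are below $2\le k$, and no later step raises a load above the bound.
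\end{proof}

\begin{proof}[Proof of the lower bound]
Let $r=m-k\ge5$, and let $K$ be the largest power of two with $K\le k$. Take a large power of two $X$ and put $\Lambda=KX$. The instance has
\begin{itemize}
\item $k$ \emph{large} jobs of weight $\Lambda$;
\item \emph{rungs}: $K$ jobs of weight $X$, and four jobs of each weight $2,4,\dots,X/2$;
\item enough unit jobs, called \emph{grains}, to make the total weight $m\Lambda+1$.
\end{itemize}
For $x\in\{2,4,\dots,X\}$, the rungs of weight at least $x$ have total weight
\begin{equation}\label{eq:vol}
\Lambda+4(X-x)\le3\Lambda-4x .
\end{equation}
A state is \emph{flat} if one load is $\Lambda+1$ and all others are $\Lambda$. The machine with odd load holds a grain, the \emph{spare grain}, which can move to any other machine. A \emph{packing} is an assignment of the large jobs and the rungs with no load above $\Lambda$. Every flat state induces a packing.

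\begin{claim}\label{cl:flat}
If the jobs of weight at least $x$ give no machine a load above $\Lambda$, then moves of lighter jobs lead to a flat state.
\end{claim}
\begin{proof}[Proof of Claim]
In a state that is not flat, $\mu<\Lambda$ and some machine has load $L>\Lambda$. Its lightest job has weight $y<x$. Both $L$ and $\Lambda$ are multiples of $y$, so $L-y\ge\Lambda>\mu$. Moving this job decreases $\sum_aL_a^2$.
\end{proof}

Taking $x=2\Lambda$ shows that every state can reach a flat state, and that the optimum is $\Lambda+1$.

\begin{claim}\label{cl:cascade}
Let $x\in\{2,4,\dots,X\}$, and let $A,B,C$ be distinct machines in a flat state. Suppose that, apart from the spare grain, $A$ holds a pair of jobs of weight $x/2$, and $C,B,C,\dots$ alternately hold pairs of weight $x/2,x/4,\dots,1$. Then moves of the spare grain and of these pairs lead to a state in which $A$ has load $\Lambda-x$ and all other loads are at least $\Lambda$. The pairs of $B$ and $C$ change sides, and the pair of $A$ ends on $C$.
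\end{claim}
\begin{proof}[Proof of Claim]
Put the spare grain on whichever of $B,C$ holds the pair of weight $1$. Then send the pairs between $B$ and $C$ in order of increasing weight. We show that after the pair of weight $y$ has moved, the sender has load $\Lambda-h$ and the receiver has load $\Lambda+h+1$, where $y\le h<2y$. For $y=1$ the move is a best response and gives $h=1$. The receiver holds the next pair, of weight $2y$, which can move because $2h+1\ge2y$. The new value of $h$ is $4y-h-1\in[2y,4y)$.

At the end $C$ has load $\Lambda-h$ with $x/2\le h<x$. The pair of $A$ can now move to $C$, which raises $C$ above $\Lambda$.
\end{proof}

\begin{claim}\label{cl:pack}
Let $x\in\{1,2,4,\dots,X\}$. A flat state can reach a flat state with any prescribed packing that agrees with it on the jobs heavier than $x$.
\end{claim}
\begin{proof}[Proof of Claim]
We use induction; the case $x=1$ is trivial. For $x\ge2$, let the \emph{room} of a machine be $\Lambda$ minus the weight of its jobs of weight at least $x$. It is a multiple of $x$. We first show how to move a rung of weight $x$ from any machine $D$ to another machine $A$ of positive room.

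By \eqref{eq:vol}, the $r-1$ machines other than $A$ that hold no large job have total room at least $(r-4)\Lambda+4x$. Since $r\ge5$, this exceeds both $\Lambda$ and $(r-1)x$. So one of them, $C$, has room at least $2x$, and another, $B$, has room at least $x$. By induction we can rearrange the lighter rungs so that $A$ and $C$ hold two rungs of weight $x/2$ each (if $x\ge4$), and $B$ and $C$ hold two rungs of each weight $2,\dots,x/4$. This is a packing, and it leaves space for the pairs of grains needed in Claim~\ref{cl:cascade}. That claim lowers $A$ to $\Lambda-x$, while $D$ has load at least $\Lambda$. The rung moves from $D$ to $A$, and Claim~\ref{cl:flat} restores a flat state.

Now move rungs of weight $x$ from machines with more of them than prescribed to machines with fewer. Then arrange the lighter rungs by induction.
\end{proof}

Choose five machines $F,A,B,C,G$ without a large job. By Claim~\ref{cl:pack} we can reach the following packing: $F$ holds the $K$ rungs of weight $X$; the machines $A,B,C$ hold the rungs needed in Claim~\ref{cl:cascade} with $x=X$; and $G$ holds the remaining rungs. Apply that claim, and then move all $K\le k$ jobs of $F$ to $A$ at once. Now $F$ is empty. The rungs on $B$ weigh less than $4X/3$, and those on $G$ less than $X$. Those on $C$ are a pair of weight $X/2$ and others of total weight less than $2X/3$.

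Split the large jobs into $\lfloor k/2\rfloor$ groups of two, one of which has three jobs if $k$ is odd. Move the groups one after another, each to an empty machine. Each large job leaves an empty machine behind, so we end with $1+\lceil k/2\rceil$ empty machines. Move the pair of weight $X/2$ from $C$ to one of them. Spread the rungs of weight $X$ over $A$ and the other $\lceil k/2\rceil$ empty machines, with at most one per machine if $K=2$ and at most two if $K\ge4$.

There are $m'=r+\lceil k/2\rceil\le r+K$ machines without a large job. Put $\ell=r\Lambda/m'$. Then $\ell\ge10X/7$ if $K=2$, and $\ell\ge20X/9$ if $K\ge4$. Hence the rungs on each machine weigh at most $\ell$. The $m'$ machines carry total weight $m'\ell+1$, so one of them has load above $\ell$ and therefore holds a grain. As long as $\mu<\lfloor\ell\rfloor$, moving that grain decreases $\sum_aL_a^2$. We thus reach a state with $\lfloor\ell\rfloor\le\mu\le\Lambda$.

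Every large job now shares its machine with another one, so all $k$ of them can move to the same least loaded machine. The makespan becomes at least $k\Lambda+\lfloor\ell\rfloor$. As $X\to\infty$, its ratio to $\Lambda+1$ tends to $k+r/m'$, which is the claimed value.
\end{proof}

\subsection{When the $k$-Logit PoA Equals $m$}

No state costs more than $m$ times the optimum. The next theorem says how many simultaneous revisions are needed to approach this bound.

\begin{theorem}\label{th:threshold}
For load balancing games, $\kPoA=m$ if and only if $k\ge2m-2$. More precisely:
\begin{enumerate}
\item[(a)] If $1\le k\le2m-3$, then $\kPoA\le m-3^{-k-2}$.
\item[(b)] A process that allows $k\ge2$ revisions has $\PoA\ge\min\{k,m\}-2/3$. If $k\ge2m-2$, it has $\PoA=m$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of (a)]
Let the optimum be $1$, put $\varepsilon=3^{-k-2}$, and suppose that a stable state has makespan above $m-\varepsilon$. It can be reached from a stable Nash equilibrium, whose makespan is less than $m-\varepsilon$. So there is a stable state $t$ produced by a step in which a set $J$ of at most $k$ jobs moves to a machine $Z$ and raises its load above $m-\varepsilon$. In $t$, the jobs outside $Z$ weigh less than $\varepsilon$.

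Since $|J|<2(m-1)$, some machine other than $Z$ sends at most one job of $J$. Its other jobs weigh less than $\varepsilon$. By \eqref{eq:br}, the load of $Z$ before the step was less than $\varepsilon$. Thus the jobs outside $J$ weigh less than $2\varepsilon$.

Call the jobs outside $J$ \emph{light}, and let $\sigma$ denote the total weight of the light jobs. While some other job weighs at most $\varepsilon+2\sigma$, declare it light and update $\sigma$. Each of these at most $k$ updates at most triples $\sigma+\varepsilon/2$, so at the end $\sigma+\varepsilon<1$. The remaining jobs are \emph{heavy}. Each weighs more than $\varepsilon+2\sigma$, and all of them are on $Z$ in $t$.

In an optimal allocation all loads lie in $(1-\varepsilon,1]$. It therefore splits the heavy jobs into $m$ nonempty bundles with weights in $(1-\varepsilon-\sigma,1]$. Starting from $t$, move $m-1$ of these bundles, one after another, to a least loaded machine. That machine holds no heavy job and has load at most $\sigma$, while $Z$ keeps a heavy job. So the moves satisfy \eqref{eq:br}.

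Each machine now holds one bundle. Wherever the light jobs go, any two loads differ by less than $\varepsilon+2\sigma$, so no heavy job can ever move again. Hence we cannot return to $t$, which contradicts Lemma~\ref{le:basic}(a).
\end{proof}

\begin{proof}[Proof of (b)]
Let $R_j$ consist of one unit job together with two jobs of each weight $1,3,\dots,3^{j-1}$. Its total weight is $3^j$.

\begin{claim}\label{cl:ternary}
Suppose that $R_j$ lies on two machines that get equal loads from the other jobs, and that one of the two is least loaded however $R_j$ is split. Then moves of at most two jobs gather $R_j$ on whichever of the two machines we choose.
\end{claim}
\begin{proof}[Proof of Claim]
For $j=0$ the only job can move. Let $j\ge1$ and $x=3^{j-1}$, and ignore the equal loads. If the two heaviest jobs are together, the other machine has load at most $x$, so we can separate them. By induction, gather $R_{j-1}$ on the chosen machine. The loads are now $2x$ and $x$. The job of weight $x$ on the chosen machine moves to the other one, and then both jobs of weight $x$ move back.
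\end{proof}

Take a large $d$. The \emph{ladder} is either $R_d$, or $R_d$ with an extra job of weight $2\cdot3^{d-1}$. We use the second version only when $m$ is odd and $k\ge2m-2$. Write the weight of the ladder as $2\Lambda-1$, and add $m-2$ large jobs of weight $\Lambda$. The ladder splits into parts of weight $\Lambda$ and $\Lambda-1$, so the optimum is $\Lambda$.

In every state $\mu<\Lambda$. Hence in a Nash equilibrium each large job is alone, and the ladder occupies the other two machines, one of which is least loaded. From there we can reach a state with an empty machine. For the first version this is Claim~\ref{cl:ternary}. For the second, put $x=3^{d-1}$. A job of weight $x$ can leave the machine of the extra job, because the other load is at most $2x$. The following steps, the first of which uses the claim, then empty a machine:
\[
[2x],[x,x]\ \text{and $R_{d-1}$ anywhere}\ \to\ [2x],[x,x,R_{d-1}]\ \to\ [2x,x,x],[R_{d-1}]\ \to\ [\,],[2x,x,x,R_{d-1}].
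\]

With the first version, move the $\min\{k,m\}$ heaviest jobs to the empty machine. As $d\to\infty$, the ratio of its load to $\Lambda$ tends to $k$ if $k\le m-2$, to $k-1/3$ if $k=m-1$, and to $m-2/3$ if $k\ge m$. This proves the first bound.

Now let $k\ge2m-2$. Let $H$ consist of the large jobs and the $m$ heaviest jobs of the ladder, so that $|H|=2m-2$. By our choice of the version, the other jobs form a set $R_j$, and every job of $H$ weighs at least $y=3^j$. Move $H$ to the empty machine. From there send $m-2$ pairs of jobs of $H$, one pair at a time, to a least loaded machine. Each time this is a machine without jobs of $H$, whose load is at most $y$. Now $m-1$ machines hold two jobs of $H$ each, and the last machine $Z$ is least loaded. Move the jobs of $R_j$ to $Z$ one by one. Then $L_Z=y$, and all of $H$ can move to $Z$ at once. The makespan is $m\Lambda-1$, and the result follows as $d\to\infty$.
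\end{proof}

\subsection{$k$-Logit PoS}

For the price of stability we must show that \emph{all} stable states are bad.

\begin{theorem}\label{th:pos}
For load balancing games with $m\ge82$, every process that allows two revisions has
\[
\PoS\ge2\Big(1-\frac1{m+1}\Big).
\]
\end{theorem}

We construct a state $s^*$ in which two large jobs share a machine and all other loads are exactly equal. Leaving $s^*$ costs waste at least $1$. When the large jobs are apart, irrational weights prevent such a perfect balance, and one move of waste \emph{less} than $1$ creates a small imbalance. Moves of pairs then lead to $s^*$ at no further waste.

\paragraph{The instance.}
Fix an irrational $\gamma\in(3/4,1)$ and a large integer $d$. Put $x_0=1$, $x_j=2^j\gamma$ for $1\le j\le d$, and $X=x_d$. Choose an integer $p\equiv1\pmod{m!}$ with $3X+10\le p\le3X+10+m!$. The jobs are
\begin{itemize}
\item two \emph{large} jobs of weight $P=4X-3/2$;
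\item \emph{rungs} of total weight $(m-1)X$: there are $28$ of weight $X$ and $53$ of each weight $x_2,\dots,x_{d-1}$, and the rest have weight $x_1$;
\item $(m-1)p$ \emph{grains} of weight $1$.
\end{itemize}
We take $d$ so large that $p\le P$ and $X\ge3m$. Since $28+53\le m-1$, there are at least $53$ rungs of weight $x_1$. Each rung weight divides the larger ones, so the rungs can be split into $m-1$ groups of weight exactly $X$.

\paragraph{Notation for states.}
A \emph{placement} assigns the large jobs and the rungs to machines. A \emph{partial placement} may leave some rungs unassigned. Write $b_a$ for the resulting load of machine $a$. The \emph{level} $\ell$ is defined by
\[
\sum_a\max\{\ell-b_a,0\}=\text{total weight of the unassigned jobs, grains included}.
\]
We use three simple facts.
\begin{enumerate}
\item[(P1)] Always $\ell\ge p\ge3X+10$. Otherwise a machine with a large job would contribute nothing, and the sum would be less than $(m-1)p$.
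\item[(P2)] Assigning more rungs does not change the level if all machines that receive them end with load at most the old level, or all end with load at most the new level. In both cases the two sides of the equation change by the same amount.
\item[(P3)] A partial placement can be completed \emph{greedily}, by putting each remaining rung on a least loaded machine. That machine has load at most $\frac{m-1}{m-2}X<2X$, so it ends with load at most $3X$.
\end{enumerate}
A machine is \emph{rich} in a placement if $b_a\le\ell-10$. By (P1), every machine with $b_a\le3X$ is rich. There are at least $m-2-(m-1)/3$ such machines. This number is at least $53$ and exceeds $(m-1)/2$.

Given a placement, order the slots $(a,t)$, $t=1,2,\dots$, by $b_a+t$, breaking ties by $a$. The \emph{settled state} puts the grains in the first $(m-1)p$ slots. Let $g_a$ be its number of grains on $a$, let $f_a=b_a+g_a$, and let $\lambda=\min_af_a$. Then $f_a\le\lambda+1$ whenever $g_a>0$. It follows that $\lambda\le\ell\le\lambda+1$, so rich machines have $g_a\ge9$. Since the filled slots form an initial segment of the order, we also have:
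\begin{enumerate}
\item[(P4)] If two placements give the same loads $b_a$ to a set of machines, then on that set the numbers $g_a$ either all weakly increase or all weakly decrease.
\end{enumerate}

For any state, let $z_a$ be its number of grains on $a$ minus the value $g_a$ of its placement. Then $\sum_az_a=0$. A machine with a \emph{surplus} ($z_a>0$) has load at least $\lambda+1$. A machine with $z_a=0$ has load at least $\lambda$, and one with a \emph{deficit} ($z_a<0$) has load at most $\lambda$. So if $z\ne0$, some least loaded machine has a deficit, and any one or two surplus grains can move there. We call moving them one at a time \emph{draining}. It leads to the settled state.

A state is \emph{ready} if one machine, the \emph{hole}, has $z_a=-2$ and all others have $z_a\ge0$.

\medskip
The next lemma deepens a hole. We will use it with grains and with rungs of every weight.

\begin{lemma}\label{le:dig}
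Let $x>0$, let $\varphi$ be real, and consider $2i+1\ge3$ machines. Suppose that one of them, the hole, has load in $[\varphi-2x,\varphi-x]$ and holds a job of weight $x$. Suppose that the other $2i$ have loads in $[\varphi,\varphi+x]$ and hold three jobs of weight $x$ each, and that all remaining machines have load at least $\varphi$. Let $h_1\le\dots\le h_{2i+1}$ be the loads of the $2i+1$ machines, with $2x$ added to the load of the hole. Then moves of one or two jobs of weight $x$ among these machines lead to the loads
\[
h_1+x,\ \dots,\ h_i+x,\quad h_{i+1},\quad h_{i+2}-x,\ \dots,\ h_{2i}-x,\quad h_{2i+1}-3x .
\]
\end{lemma}

\begin{proof}
Name the machines $M_1,\dots,M_{2i+1}$ in this order. All $h_a$ lie in $[\varphi,\varphi+x]$. If $M_1$ is not the hole, it sends two jobs to the hole and becomes the hole.

For $a=1,\dots,i$, suppose that $M_a$ has load $h_a-2x\le\varphi-x$. First $M_{2i+2-a}$ sends one job to $M_a$. Now $M_a$ has load $h_a-x\le\varphi$. It is still least loaded, because every other machine of load below $\varphi$ is some $M_c$ with $c>a$ and has load $h_c-x$. Since $h_{a+1}-x\ge h_a-x$, machine $M_{a+1}$ can send two jobs to $M_a$, and it becomes the hole.

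Finally $M_{2i+1}$, of load $h_{2i+1}-x$, sends two jobs to $M_{i+1}$. This is allowed because $h_{2i+1}-2x\ge h_{i+1}-2x$. No $M_a$ ever goes below $h_a-3x$, so the required jobs are available.
\end{proof}

\begin{lemma}\label{le:ready}
\begin{enumerate}
\item[(a)] If two rich machines have a surplus, or four rich machines have a deficit, then moves of grains lead to a ready state.
\item[(b)] Given a ready state and a set $E$ of at most $24$ rich machines, moves of grains lead to a ready state whose hole is a prescribed machine of $E$, and in which $z=0$ on the rest of $E$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Suppose that rich machines $B$ and $B'$ have a surplus, where $f_B\le f_{B'}$. Drain until the only surplus is one grain on $B$. The only deficit is then $z_D=-1$, for some $D\ne B,B'$. Send two grains from $B$ to $D$. Now $B$ has load $f_B-1\le\lambda$ and is least loaded. Since $f_{B'}\ge f_B$, machine $B'$ can send two grains to $B$. The resulting state is ready.

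Suppose instead that four rich machines have a deficit. Drain with one change: when the first of the four is about to receive its last missing grain, send it two surplus grains, and do the same for the second. Take no grain back from these two machines. The total deficit is at least four at the first of these moments, and at least three until the second. So two other surplus grains are always available. We arrive at the previous case.

(b) In a ready state, any rich machine with $z=0$ can become the hole by sending two grains to it. Choose three rich machines outside $E$ that have no surplus, and bring the hole to one of them. Lemma~\ref{le:dig}, with $x=1$, $\varphi=\lambda$ and $i=1$, gives them $z=(1,0,-3)$ in order of increasing $f$. Drain the two original surplus grains, which gives $(1,0,-1)$. As in (a), two moves of pairs give $(-1,0,1)$ and then $(1,-2,1)$. Now bring the hole to the prescribed machine.
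\end{proof}

For $1\le j\le d$, a \emph{$j$-bench} is a set of $17$ machines with $b_a\le3X$, each holding at least three rungs of each weight $x_1,\dots,x_{j-1}$. A bench produces a deep hole while keeping enough imbalance to become ready again.

\begin{lemma}\label{le:hole}
Consider a ready state whose hole lies in a $j$-bench and in which the bench has no surplus. Put $\varphi=\lambda-1$ and $y=x_{j-1}$. Moves within the bench, of jobs of weight at most $y$, lead to a state with these properties:
\begin{enumerate}
\item[(i)] One machine $H$ of the bench has load in $[\varphi-3y,\varphi-2y]$, and all other machines have load at least $\varphi$.
\item[(ii)] The bench contains six machines other than $H$ such that, from any state in which these six hold the same jobs as now, moves of grains lead to a ready state.
\end{enumerate}
\end{lemma}

\begin{proof}
Apply Lemma~\ref{le:dig} to the bench with $x=1$, $i=8$, and $\lambda$ in place of $\varphi$. This gives eight machines with $z=1$, one with $z=0$, seven with $z=-1$, and a hole with $z=-3$. All machines but the hole have load at least $\varphi=\lambda-1$. Apply the lemma again, with $x=1$, $i=1$ and this $\varphi$, to the hole and two machines with $z=-1$. The new hole has $z=-4$, so its load lies in $[\varphi-3,\varphi-2]$. Six machines have $z=-1$, with loads in $[\varphi,\varphi+1]$. This proves (i) for $j=1$.

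For $j\ge2$, take the hole and two of the machines with $z=-1$. Since $3/2\le x_1\le2$, they satisfy the assumptions of Lemma~\ref{le:dig} with $x=x_1$ and $i=1$. After an application with weight $x$, the hole has load in $[\varphi-3x,\varphi-2x]$ and the other two have loads in $[\varphi,\varphi+2x]$. So the load assumptions hold for weight $2x$. Applying the lemma with $x_1,\dots,x_{j-1}$ in turn proves (i).

For (ii), take two machines with $z=1$ and four machines with $z=-1$ that exchanged no rungs. They have $b_a\le3X$, so they are rich in any placement that leaves their jobs unchanged. In such a placement, by (P4), either their values $g_a$ all weakly decrease, and the two still have a surplus, or they all weakly increase, and the four still have a deficit. Lemma~\ref{le:ready}(a) applies in both cases.
\end{proof}

\begin{lemma}\label{le:rearrange}
Let $0\le j\le d$, and let $s$ be a ready state. Let $\pi$ be a placement that agrees with $s$ on all jobs heavier than $x_j$, and in which every machine holding a rung of weight at most $x_j$ is rich. Then $s$ can reach a ready state with placement $\pi$.
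\end{lemma}

\begin{proof}
We use induction; the case $j=0$ is trivial. For $j\ge1$, let $\sigma$ denote the current partial placement of the jobs of weight at least $x_j$, with loads $b^\sigma_a$ and level $\ell(\sigma)$.

\begin{claim}\label{cl:move}
Suppose that $D$ holds a rung of weight $x_j$, and that $A\ne D$ satisfies $b^\sigma_A+x_j\le\ell(\sigma)-10$. From a ready state we can reach a ready state in which $\sigma$ has changed only by moving this rung to $A$.
\end{claim}
\begin{proof}[Proof of Claim]
There are $17$ machines other than $A$ and $D$ with $b^\sigma_a+3x_j\le3X$. If $j=d$, at least $m-32$ machines other than $A$ and $D$ have $b_a^\sigma=0$. If $j<d$, at least $(m-1)/3-3$ of them have $b_a^\sigma\le3X/2$, because the rungs weigh $(m-1)X$ in total.

Extend $\sigma$ to a placement as follows. Put three rungs of each weight $x_1,\dots,x_{j-1}$ on each of the $17$ machines. If $j\ge2$, put two rungs of weight $x_{j-1}$ on $A$. Complete greedily. This uses at most $53$ rungs of each weight before the greedy step, and the $17$ machines form a $j$-bench. By (P1)--(P3) the level is still $\ell(\sigma)$, and $A$ and all machines that received rungs are rich. By induction we reach a ready state with this placement. By Lemma~\ref{le:ready}(b), we may assume that the hole is in the bench and that neither the bench nor $A$ has a surplus.

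Apply Lemma~\ref{le:hole}. Machine $A$ has load in $[\varphi+1,\varphi+2]$, and it sends one grain to $H$. Then $H$ has load at most $\varphi-2y+1\le\varphi-y$, while $L_A\ge\varphi$. So $A$ can send two jobs of weight $y=x_{j-1}$ to $H$. Now
\[
L_A\le\varphi+1-2y\le\lambda-x_j,\qquad L_H\ge\varphi+1-y,
\]
so $A$ is least loaded. Since $L_D\ge\lambda$, the rung can move from $D$ to $A$. Lemma~\ref{le:hole}(ii) leads back to a ready state.
\end{proof}

First, while a rung of weight $x_j$ lies on a machine with $b_a^\sigma>3X$, move it to a machine with the least $b^\sigma_a$. The claim applies by (P1) and (P3), and no rung moves twice. Let $\ell'$ be the level of the partial placement of the jobs heavier than $x_j$. By (P1) and (P2) we now have $\ell(\sigma)=\ell'$. By (P2), the level of $\pi$ is also $\ell'$.

Next, move rungs of weight $x_j$ from machines that have more of them than in $\pi$ to machines that have fewer. A receiving machine is rich in $\pi$, so its new load is at most $\ell'-10$. Hence the claim applies each time, and $\ell(\sigma)$ stays equal to $\ell'$. Finally, arrange the lighter rungs by induction.
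\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:pos}]
Let $s^*$ be a state in which one machine holds just the two large jobs, and each other machine holds $p$ grains and rungs of total weight $X$. Its least load is $p+X\ge P+1$. A grain or a rung that changes machine incurs a waste of at least its weight. A large job that does so incurs waste $p+X-P$. Thus every transition from $s^*$ to another state has waste at least $1$.

Let $s$ be any state in which the large jobs are on different machines. We construct a path of waste less than $1$ from $s$ to such a state $s^*$.

\emph{Step 1: reach a ready state.} Drain to the settled state. We claim that the machines holding grains do not all have the same load. Each load has the form $g+c\gamma-\frac32e$, where $g$ is the number of grains, $c$ is an integer, and $e\in\{0,1\}$ is the number of large jobs. Since $\gamma$ is irrational, equal loads force equal $g$ and equal $e$. Let $r$ be the number of machines with grains. All rich machines hold grains, so $r>(m-1)/2>2$. If their loads were equal, then $e=0$ on all of them, so $r\le m-2$, and $r$ would divide $(m-1)p$. As $p\equiv1\pmod{m!}$, the number $r$ would divide $m-1$. This is impossible for $(m-1)/2<r<m-1$.

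Let $B$ be a rich machine with the least $f_B$ among rich machines, and let $D$ be a machine with a grain and $f_D\ne f_B$. Move one grain from the more loaded of the two to the other. Staying put was a best response, so this move has waste
\[
1-|f_B-f_D|<1 .
\]
It is the only move of the path that may have positive waste. If the grain went to $B$, send two grains from $B$ to $D$. In either case $z_B=-1$ and $z_D=1$. A rich machine other than $B$ and $D$ now sends two grains to $B$, and the state is ready.

\emph{Step 2: bring the large jobs together.} Consider the following placement. The large jobs stay where they are, seven other machines hold four rungs of weight $X$ each, and $17$ further machines form a $d$-bench. The rest is completed greedily. All loads $b_a$ are at most $4X$. The total weight $T$ of all jobs satisfies
\[
\frac Tm\ge\frac{4(m+1)X}{m}\ge4X+10 .
\]
Hence the level is $T/m$ and all machines are rich. The settled state of this placement also shows that the optimum is at most $T/m+1$.

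By Lemmas~\ref{le:rearrange} and~\ref{le:ready}(b), we reach a ready state with this placement, with the hole in the bench and no surplus on the bench or on the seven machines. Lemma~\ref{le:hole} gives a machine $H$ with load in $[\varphi-3X/2,\varphi-X]$, where $\varphi=\lambda-1$. One of the seven machines sends two rungs of weight $X$ to $H$, which raises $H$ above $\varphi$.

Apply Lemma~\ref{le:dig} to the seven machines with $x=X$ and $i=3$; here $h_a=f_a\in[\lambda,\lambda+1]$. Two of them end with load $f_a-X$ and three rungs, and one ends with load $f_a-3X$ and one rung. Apply the lemma again to these three, with $x=X$, $i=1$, and $\varphi-X$ in place of $\varphi$. This gives a least loaded machine with load at most
\[
\lambda+1-4X<\lambda-P .
\]
The machines of the large jobs have load at least $\lambda$, so both large jobs can move there together. By Lemma~\ref{le:hole}(ii), we then reach a ready state.

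\emph{Step 3: reach $s^*$.} The placement of $s^*$ has level $p+X$, so all its machines with rungs are rich. By Lemma~\ref{le:rearrange} we reach this placement, and draining gives $s^*$.

By Lemma~\ref{le:basic}(b), $s$ is not stable. Hence every stable state has both large jobs on one machine, and
\[
\PoS\ge\frac{2P}{T/m+1}\ \longrightarrow\ \frac{2m}{m+1}\qquad(d\to\infty).\qedhere
\]
\end{proof}

For small $m$ we use a different instance, which needs larger revising sets. The proof is in Appendix~\ref{app:small}.

\begin{theorem}\label{th:small}
For load balancing games with any $m\ge2$, every process that allows $3m$ revisions has $\PoS\ge2(1-\frac1{m+1})$.
\end{theorem}

Together with \eqref{eq:posupper}, the two theorems give the exact value.

\begin{corollary}\label{cor:pos}
For load balancing games, if $m\ge82$ and $k\ge2$, or if $k\ge3m$, then
\[
\kPoS=2\Big(1-\frac1{m+1}\Big).
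\]
The same value holds for every process that allows $k$ revisions. In particular, $k=243$ suffices for all $m\ge2$.
\end{corollary}

\section{Conclusion and Open Questions}

The two prices react differently to a limit on concurrency. Allowing at most $k$ simultaneous revisions keeps the makespan of every stable state within $k+1$ times the optimum. For the best stable state such a limit gives no improvement once $m\ge82$ and pairs may revise.

The exact $\kPoA$ for $m-4\le k\le2m-3$ remains open. We have not optimized the constant $82$, and we do not know whether pairs suffice for the price of stability on every number of machines. We also do not determine the two prices for $k=1$. Load balancing has only a weighted potential, and beyond exact potential games the stable states need not be the potential minimizers \cite{AN10}, so the bounds of \cite{AS09,MP15} do not settle that case. Finally, our results concern the support of the limit distribution. The expected makespan under that distribution, a question raised in \cite{Pen15}, may require different methods.

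\appendix
\section{Postponed Proofs and Additional Details}

\subsection{Proof of Lemma~\ref{le:basic}}\label{app:basic}

(a) As $\beta\to\infty$, the transition matrix converges to a stochastic matrix whose positive entries are exactly the zero-waste transitions. The limit of the stationary distributions is stationary for this matrix. Its support is therefore a union of closed communicating classes.

(b) We may assume that the path is simple. Take a tree of waste $W(s)$ directed towards $s$. Redirect every state of the path other than $t$ to its successor on the path, and delete the edge that leaves $t$. Every state now follows the old tree until it meets the path, and then follows the path to $t$. We added waste less than $c$ and removed waste at least $c$. Hence $W(t)<W(s)$, and Theorem~\ref{th:AN} applies. \qed

\subsection{Proof of Theorem~\ref{th:small}}\label{app:small}

Let $S_j$ consist of one unit job together with $m$ jobs of each weight $1,m+1,\dots,(m+1)^{j-1}$. Its total weight is $(m+1)^j$. Put $\Delta=(m+1)^d$ with $d\ge1$. The instance consists of $S_d$ and $m$ \emph{large} jobs, two of weight $\Delta-1$ and $m-2$ of weight $\Delta$. It is the instance of \cite{Pen15}, with the identical small jobs replaced by $S_d$. Spreading each weight evenly shows that the optimum is at most $\Delta+\Delta/m+1$. Call a state \emph{bad} if it has the form
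\[
[\Delta-1,\Delta-1],\ [S_d],\ [\Delta],\ \dots,\ [\Delta].
\]
By \eqref{eq:br}, no job can move in a bad state. We show that every state can reach a bad state. By Lemma~\ref{le:basic}(a), all stable states are then bad. Their makespan is $2\Delta-2$, and the theorem follows as $d\to\infty$.

\begin{claim}\label{cl:gather}
Suppose that the jobs outside $S_j$ give the same load to two machines, called \emph{low}, and one unit more to every other machine. Then moves of at most $3m$ jobs of $S_j$ gather $S_j$ on one machine.
\end{claim}

\begin{proof}[Proof of Claim]
Subtract from all loads the amount that the jobs outside $S_j$ give to a low machine; this does not affect \eqref{eq:br}. The case $j=0$ is trivial. Let $j\ge1$ and $x=(m+1)^{j-1}$, and call the $m$ jobs of $S_j\setminus S_{j-1}$ \emph{top} jobs. The loads are integers with sum $(m+1)x+m-2$. Therefore
\begin{equation}\label{eq:count}
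\text{if some load is at least $2x$, then $\mu\le x$.}
\end{equation}

We first clear a low machine. While some machine holds two top jobs and some least loaded machine holds none, move a top job there. If this ends with one top job per machine, gather $S_{j-1}$ on one machine by induction. However it ends, there is now a machine $U$ with a top job and load at least $2x$. There is also a least loaded machine $V$ that is low and holds one top job and nothing else of $S_j$. (If two top jobs are still together, this follows from \eqref{eq:count}. Otherwise take a low machine other than $U$.) Move a top job from $U$ to $V$. By \eqref{eq:count}, both top jobs of $V$ can then leave, and $V$ has load $0$.

If $j\le2$, all of $S_j$ can move to $V$ at once. Otherwise move the $3m$ jobs of $H=S_j\setminus S_{j-3}$ to $V$. Each of them weighs at least $y=(m+1)^{j-3}$, while a machine without jobs of $H$ has load at most $y+1\le2y$. Send $m-2$ triples of jobs of $H$ from $V$, one triple at a time, to a least loaded machine. Now $m-1$ machines hold three jobs of $H$ each, and the last machine $Z$ is least loaded. Move the jobs of $S_{j-3}$ to $Z$ one by one, and then all of $H$ at once.
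\end{proof}

From any state, first reach a Nash equilibrium. Suppose that a machine holds two or more large jobs. If its load were at least $2\Delta-1$, then $\mu\le\Delta-1$, since the total weight is $(m+1)\Delta-2$. Removing a suitable job from that machine would leave at least $\Delta$, which contradicts equilibrium. So the machine is $[\Delta-1,\Delta-1]$, and $\mu\ge\Delta-1$. The jobs of weight $\Delta$ are on distinct machines, and the remaining machine has load $\Delta-1$ or $\Delta$. In the first case a unit job shares a machine with a job of weight $\Delta$ and can improve. Hence the load is $\Delta$ and the state is bad.

Otherwise each machine holds one large job, and Claim~\ref{cl:gather} gathers $S_d$ on a machine $U$. Some other machine $V$ holds only a job of weight $\Delta-1$ and is least loaded. Move the large job of $U$ to $V$. If this job has weight $\Delta-1$, the state is bad. If not, move the job of weight $\Delta-1$ from $V$ to the machine of the other job of weight $\Delta-1$. This again gives a bad state. \qed

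\end{document}
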